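# Local delay compensation for a 2-D reaction-diffusion equation: a triple-exponential gain law for length-independent LTI controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of locality in compensating a known input delay $\tau$ for a reaction-diffusion equation in a rectangle actuated on two opposite sides. Without delay, backstepping treats each cross-section separately. With delay, it uses the state and the past inputs of the whole rectangle. We consider linear time-invariant (LTI) controllers that are translation invariant and symmetric along the actuated sides, and that stabilize rectangles of all lengths with a common gain bound. Let $\mu>0$ be the growth rate of the first transverse mode. We prove that every delay can be compensated by one finite-dimensional controller, copied on each cross-section, with no communication between the copies. For large $\tau$, the least closed-loop gain is $\Theta(e^{\mu\tau})$ if cross-sections share states and past inputs, $\exp\Theta(e^{\mu\tau}/\tau)$ if they share only states, and $\exp\exp\Theta(e^{\mu\tau}/\sqrt\tau)$ if they share nothing. In the last case, if only the first $N$ transverse modes are measured, the supremum of the compensable delays is asymptotic to $\mu^{-1}\ln\ln N$. The proofs use rational interpolation in the wavenumber and a positivity condition on the heat trace.

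*Keywords:* 2-D reaction-diffusion; Input delay; Bilateral boundary control; Decentralized control; Fundamental limitations.

## 1. Introduction

Heat release in a long reactor or extruder is commonly modelled by an unstable reaction-diffusion equation controlled through the walls. The actuators respond late and are spread over a large distance. A designer must therefore decide how to compensate the delay and which information each actuator should receive.

When information is unrestricted, delay compensation is well understood. Krstic [1] treated the 1-D equation by backstepping. Prieur and Trélat [2] combined spectral reduction with the Artstein transformation [3], and Djebour, Takahashi and Valein [4] handled general parabolic systems. All these laws predict the state from its present value and the recent inputs.

Bilateral backstepping was introduced by Vazquez and Krstic [5]. In a rectangle, their law can be applied to each cross-section $x=\mathrm{const}$ separately, whatever the length of the rectangle. Guan, Chen, Qi and Du [6] added an input delay. Their kernels equal a multiple of $\delta(x-\theta)$ at zero delay, but spread over the whole side for any positive delay. Every actuator then needs the entire state and the input histories of all other actuators. This raises two questions. Can a delay be compensated without this exchange? If so, at what cost?

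Related work does not answer them. Bamieh, Paganini and Dahleh [7] showed that optimal controllers of spatially invariant systems have decaying kernels. Ballotta et al. [8] studied how delay changes the locality of optimal proportional gains. Design under a communication constraint is convex when the controller transmits information at least as fast as the plant [9], which is not the case here. The fixed-mode test of Wang and Davison [10] concerns finitely many stations, allows them different controllers, and gives no estimate of the gain.

We answer both questions for LTI convolution controllers that are symmetric in $x$ and work uniformly in the length of the rectangle. The contributions are as follows.

- Every known delay can be compensated by identical finite-dimensional controllers on the cross-sections, without communication (Theorem 1).
- For large delays, giving up shared input histories adds exactly one exponential to the optimal gain. Giving up the shared state as well adds exactly one more (Theorem 2).
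- Without shared input histories, a sensing range $R$ and a set $\mathcal I$ of measured transverse modes suffice for a large delay precisely when $R+\sum_{m\in\mathcal I}1/m$ exceeds $e^{\mu\tau}/\sqrt\tau$, up to constant factors. Here $\mathcal I$ must contain the unstable modes (Theorem 3).

The mechanism is the following. The $m$-th stable transverse mode averages the neighbouring inputs over a distance of order $1/m$. A suitable combination of modes reaches as far as the sum of these distances. This sum diverges, so the plant can replace the communication network, but it diverges only logarithmically.

The single-exponential level is the usual predictor scaling. The double-exponential level uses the logarithmic method for stable controllers of Ganesh and Pearson [11], applied to delay systems in [12]. The triple-exponential level and Theorems 1 and 3 are, to our knowledge, new. Their proofs borrow the Hermite–Walsh interpolation formula [13], the idea of Carleman's formula [14], and the necessary condition in Krein's continuation problem [15].

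Section 2 constructs the controllers. Section 3 states the theorems and proves stability and the matching lower bounds. Section 4 evaluates a lower bound for the example of [6], and Section 5 concludes.

**Notation.** We write $\mathbb C_+=\{\operatorname{Re}s>0\}$, and hats denote Laplace transforms. Unless stated otherwise, $c,C,C_1,C_2$ are positive constants that depend only on the plant parameters $\lambda$ and $l$. The values of $c$ and $C$ may change from line to line. We set
$$A_\tau=e^{\mu\tau}/\tau,\qquad B_\tau=e^{\mu\tau}/\sqrt\tau,\qquad \eta=\tau^{-1/2}.$$
Thus $\eta B_\tau=A_\tau$ and $\tau\le CA_\tau$.

## 2. Controller design

### 2.1 Problem description

Consider the plant of [6] on $(-L,L)\times(-l,l)$, with a disturbance $f$:
$$
\begin{aligned}
&u_t=u_{xx}+u_{yy}+\lambda u+f,\qquad u(\pm L,y,t)=0,\\
&u(x,l,t)=U_1(x,t-\tau),\qquad u(x,-l,t)=U_2(x,t-\tau).
\end{aligned}\tag{1}
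$$
The transverse modes and their growth rates are
$$\phi_m(y)=l^{-1/2}\sin\frac{m\pi(y+l)}{2l},\qquad \mu_m=\lambda-\Big(\frac{m\pi}{2l}\Big)^2.$$
We assume throughout that $\mu:=\mu_1>0$, so that long rectangles are unstable. Let $n$ be the number of indices with $\mu_m\ge0$. With $U=(U_1,U_2)^T$, the coefficients $a_m(x,t)=\int u\phi_m\,dy$ satisfy
$$\partial_ta_m=\partial_x^2a_m+\mu_ma_m+b_mU(x,t-\tau)+f_m,$$
where $b_m=(b_{m1},b_{m2})=\frac{m\pi}{2l^{3/2}}((-1)^{m+1},1)$ and $f_m=\int f\phi_m\,dy$.

We study controllers of the form
$$
U(x,t)=\int\mathsf P(d\theta,dr)\,U(x-\theta,t-r)+\int\mathsf Q(d\theta,dr)\,(u+w)(x-\theta,\cdot,t-r)+d(x,t).\tag{2}
$$
Here $w$ is a measurement error and $d$ is an error in the computed input. Functions of $x$ are extended by odd reflection across $x=\pm L$.

The kernels $\mathsf P$ and $\mathsf Q$ are real measures of finite total variation on $\mathbb R\times[0,\infty)$. They are even in $\theta$ and independent of $L$, and $\mathsf P$ vanishes on $r=0$. Their values are $2\times2$ matrices and operators $L^2(-l,l)\to\mathbb R^2$, respectively. By the method of images, the law of [6] has this form.

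The *gain* $M$ of a controller is the supremum over $L$ of the $L^2$ operator norm of $(f,w,d)\mapsto(u,U)$, with zero initial data. The controller is *stabilizing* if $M<\infty$. We compare three classes.

- $\mathcal C_1$ consists of all controllers (2).
- $\mathcal C_2$ consists of those with $\mathsf P$ concentrated on $\theta=0$. Past inputs are not shared between cross-sections.
- $\mathcal C_3$ consists of those with both $\mathsf P$ and $\mathsf Q$ concentrated on $\theta=0$. Nothing is shared.

For $0\le R<\infty$ and $\mathcal I\supset\{1,\dots,n\}$, the class $\mathcal C(R,\mathcal I)\subset\mathcal C_2$ requires that $\mathsf Q$ be supported in $|\theta|\le R$ and that $\mathsf Q\phi_m=0$ for $m\notin\mathcal I$. Thus $\mathcal C_3=\mathcal C(0,\mathbb N)$. In every class, the two actuators of one cross-section may cooperate freely.

The closed loop decouples along the functions $\sin k(x+L)$ with $k\in\frac{\pi}{2L}\mathbb N$. Put $\sigma=s+k^2$ and $P(s,k)=\int e^{-sr-ik\theta}\,\mathsf P(d\theta,dr)$, and define $Q$ likewise. Then
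$$
(\sigma-\mu_m)\hat a_m=e^{-\tau s}b_m\hat U+\hat f_m,\qquad \hat U=P\hat U+Q(\hat u+\hat w)+\hat d.\tag{3}
$$
This system is uniquely solvable for large $\operatorname{Re}s$. Every $k>0$ occurs for some $L$, so $M$ is the supremum over $k>0$ of the $H^\infty(\mathbb C_+)$ norm of the solution operator. Letting $s\to+\infty$ shows that $M\ge1$.

Define
$$G(\sigma)=\sum_m\frac{\phi_mb_m}{\sigma-\mu_m},\qquad \Pi(\sigma)=\prod_{m\le n}(\sigma-\mu_m),$$
and the characteristic function
$$
F[P,Q]=\frac{\Pi(\sigma)}{(\sigma+1)^n}\det\big(I-P-e^{-\tau s}QG\big).\tag{4}
$$
Our designs use only the first actuator. Our lower bounds allow both.

**Lemma 1.** *Suppose that only $P_{11}$ and the first row of $Q$ are nonzero. If $1+\|P\|+\|Q\|\le\Gamma$ and $|F[P,Q]|\ge\varepsilon$ on $\mathbb C_+\times\mathbb R$, then $M\le C\Gamma/\varepsilon$.*

**Proof.** We have $\hat U_2=\hat d_2$. The modes $m>n$ depend boundedly on $(\hat U,\hat f)$, since $\sum_{m>n}|b_m|^2/\mu_m^2<\infty$. Eliminate them from (3), and divide the equations for $m\le n$ by $\sigma+1$.

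The resulting system for $(\hat U_1,\hat a_1,\dots,\hat a_n)$ has determinant $F[P,Q]$, by the Schur complement formula. Its coefficients, including those of the data, are analytic in $s$. They are $O(\Gamma)$ in the first equation and $O(1)$ in the others. Cramer's rule gives the bound. ∎

For example, expand $(\sigma+1)^n/\Pi=1+\sum_{m\le n}r_m/(\sigma-\mu_m)$. The standard predictor [2,3] is
$$
P_{11}=-\sum_{m\le n}r_m\int_0^\tau e^{(\mu_m-\sigma)t}dt,\qquad (Q\phi_m)_1=-\frac{r_m}{b_{m1}}e^{\tau(\mu_m-k^2)}\quad(m\le n),\tag{5}
$$
with all other entries zero. It has $F\equiv1$, and hence $M\le Ce^{\mu\tau}$.

### 2.2 Removing the input history

Let $\tau\ge3$. We look for a law with $P=0$ whose characteristic function is an exponential and therefore has no zeros. Put
$$\varrho(z)=\exp\big((\mu+1)^{2/3}-(z+\mu+1)^{2/3}\big),$$
$$
E(\sigma)=\sum_{m\le n}\int_{-\mu_m}^1\frac{1-e^{-\tau(\sigma+p)}\varrho(\sigma+p)}{\sigma+p}\,dp,
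$$
$$
h(s,k)=e^{\tau s}\big[(\sigma+1)^ne^{-E(\sigma)}-\Pi(\sigma)\big].\tag{6}
$$
The singularity of the integrand is removable because $\varrho(0)=1$.

**Lemma 2.** *For $\operatorname{Re}s\ge-1/\tau$ and $|\operatorname{Im}k|\le\eta$, the functions $E$ and $h$ are analytic, and*
$$
|E(\sigma)|\le C_1A_\tau,\qquad |h(s,k)|\le\exp\big(CA_\tau-\tfrac13|s|^{2/3}-|k|^2\big).\tag{7}
$$

The proof is in Appendix A.

Suppose that a function $\tilde h$ satisfies
$$
|\tilde h-h|\le\tfrac12e^{-C_1A_\tau}\quad\text{on }\mathbb C_+\times\mathbb R,\tag{8}
$$
and that the first row of $Q$ is chosen so that
$$
\sum_m\frac{b_{m1}(Q\phi_m)_1}{\sigma-\mu_m}=-\frac{\tilde h}{\Pi(\sigma)}.\tag{9}
$$
Then (4) and (6) give
$$
F[0,Q]=e^{-E}+\frac{e^{-\tau s}(\tilde h-h)}{(\sigma+1)^n},\qquad |F[0,Q]|\ge\tfrac12e^{-C_1A_\tau}.\tag{10}
$$

A first choice of $\tilde h$ is a spatial truncation. By (7) and a shift of contours, $h$ is the transform of a real causal kernel that is even in $\theta$ and bounded by $\exp(CA_\tau-r/\tau-\eta|\theta|)$. Restricting this kernel to $|\theta|\le R$ changes its transform by at most $e^{CA_\tau-\eta R}$. Thus (8) holds if $R\ge CB_\tau$.

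Expanding $1/\Pi$ in partial fractions solves (9) using only the modes $m\le n$. Let $|\mathsf Q|$ denote total variation. Lemma 1 gives
$$
R\ge CB_\tau\ \Longrightarrow\ \text{some law in }\mathcal C(R,\{1,\dots,n\})\text{ has }M+|\mathsf Q|\le e^{CA_\tau}.\tag{11}
$$

### 2.3 Removing the exchange of measurements

We now let the stable modes of the plant produce the dependence of $h$ on $k$.

**Lemma 3.** *There is $C_2$ with the following property. Let $\tau\ge3$, and let $\mathcal S\subset\{n+1,\dots,N\}$ satisfy $H_{\mathcal S}:=\sum_{m\in\mathcal S}1/m\ge C_2B_\tau$. Then (8) holds for some*
$$
\tilde h(s,k)=\sum_{m\in\mathcal S}\frac{c_m(s)}{\sigma-\mu_m},\tag{12}
$$
*where each $c_m$ is a real polynomial in $1/(s+1)$ without constant term, and $|c_m|\le\exp(CA_\tau+CN\ln N)$ on $\mathbb C_+$.*

**Proof.** For $\operatorname{Re}s\ge0$ and $m>n$, let $g_m=\sqrt{s-\mu_m}$, so that $\sigma-\mu_m=k^2+g_m^2$. We have
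$$\operatorname{Re}g_m\ge|\mu_m|^{1/2}\ge cm,\qquad |g_m|\le|s|^{1/2}+Cm.$$
Since $|\operatorname{Im}g_m|\le\operatorname{Re}g_m$ and $2\operatorname{Re}g_m\operatorname{Im}g_m=\operatorname{Im}s$,
$$
\sum_{m>n}\frac{|\operatorname{Im}g_m|}{\operatorname{Re}g_m}\le\sum_m\min\{1,C|s|/m^2\}\le C|s|^{1/2}.\tag{13}
$$

*Step 1: a product that is analytic in $s$.* Put
$$Z(k)=\prod_{m\in\mathcal S}\frac{k-ig_m}{k+ig_m}.$$
This is not a Blaschke product when $s$ is not real, but it is comparable to one. For $\operatorname{Im}k\ge0$,
$$
\left|\frac{k-ig_m}{k+ig_m}\right|\le\Big(1+\frac{2|\operatorname{Im}g_m|}{\operatorname{Re}g_m}\Big)\left|\frac{k-ig_m}{k+i\bar g_m}\right|,\qquad
\left|\frac{k-ig_m}{k+i\bar g_m}\right|^2=1-\frac{4\operatorname{Im}k\operatorname{Re}g_m}{|k+i\bar g_m|^2}.
$$
If $\operatorname{Im}k=\eta$ and $m\ge|k|+|s|^{1/2}$, the last fraction is at least $c\eta/m$. The other indices contribute at most $|k|+|s|^{1/2}$ to $H_{\mathcal S}$. Using (13) and $1/Z(k)=Z(-k)$, we obtain
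$$
\begin{aligned}
|Z(\zeta)|&\le\exp\big(C|s|^{1/2}+C|\zeta|-c\eta H_{\mathcal S}\big)&&(\operatorname{Im}\zeta=\eta),\\
|1/Z(k)|&\le\exp(C|s|^{1/2})&&(k\in\mathbb R).
\end{aligned}\tag{14}
$$

*Step 2: interpolation.* The function $h$ is even in $k$. For real $k$, Cauchy's formula therefore gives $h(s,k)=h_+(k)+h_+(-k)$, where
$$h_+(k)=\frac1{2\pi i}\int_{\mathbb R+i\eta}\frac{h(s,\zeta)}{k-\zeta}\,d\zeta.$$
Following Hermite and Walsh, define
$$
\tilde h_+(k)=\frac1{2\pi i}\int_{\mathbb R+i\eta}\Big(1-\frac{Z(\zeta)}{Z(k)}\Big)\frac{h(s,\zeta)}{k-\zeta}\,d\zeta,\qquad \tilde h=\tilde h_+(k)+\tilde h_+(-k).
$$
The decay in (7) absorbs the growth in (14), and $|k-\zeta|\ge\eta$. Hence
$$|\tilde h-h|\le\exp(CA_\tau-c\eta H_{\mathcal S})$$
uniformly for $\operatorname{Re}s\ge0$ and real $k$. For large $C_2$, this is at most $\frac14e^{-C_1A_\tau}$.

*Step 3: the coefficients.* The integrand of $\tilde h_+$ is rational in $k$ and vanishes at infinity. Its only poles are simple poles at the distinct points $ig_m$. Computing the residues gives (12) with
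$$
c_m(s)=\frac{g_m}{\pi Z'(ig_m)}\int_{\mathbb R+i\eta}\frac{Z(\zeta)}{\zeta-ig_m}h(s,\zeta)\,d\zeta,\qquad
Z'(ig_m)=\frac1{2ig_m}\prod_{j\in\mathcal S\setminus\{m\}}\frac{\mu_j-\mu_m}{(g_m+g_j)^2}.
$$
The quotient $Z(\zeta)/(\zeta-ig_m)$ has no singularity on the contour, and by Step 1 it is bounded there by $Ce^{C|s|^{1/2}}$. So $c_m$ is analytic in $\mathbb C_+$, is continuous up to the boundary, and satisfies
$$|c_m(s)|\le e^{CA_\tau}\big(C(|s|+N^2)\big)^{N+1}e^{-|s|^{2/3}/4}.$$
The right side tends to zero as $|s|\to\infty$ and never exceeds $\exp(CA_\tau+CN\ln N)$.

Replacing $c_m(s)$ by $\frac12(c_m(s)+\overline{c_m(\bar s)})$ does not increase the error bound. The map $s\mapsto1/(s+1)$ sends $\mathbb C_+$ onto a disc, and polynomials are dense in the disc algebra. Each $c_m$ is therefore a uniform limit of real polynomials in $1/(s+1)$ without constant term. A sufficiently close approximation proves the lemma. ∎

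The partial fractions of $1/((\sigma-\mu_m)\Pi(\sigma))$ have constant coefficients, bounded uniformly in $m>n$. For $\tilde h$ as in (12), equation (9) thus has a solution $Q$ that is independent of $k$ and uses only the modes in $\mathcal S\cup\{1,\dots,n\}$. It has a realization
$$
X_t(x,t)=\mathsf AX(x,t)+\mathsf B\,\big(a_1(x,t),\dots,a_N(x,t)\big)^T,\qquad U_1=\mathsf CX,\qquad U_2=0,\tag{15}
$$
where $-1$ is the only eigenvalue of $\mathsf A$. By (10) and Lemma 1, its gain satisfies
$$
\ln M\le CA_\tau+CN\ln N.\tag{16}
$$

## 3. Stability and gain analysis

**Theorem 1.** *Let $\lambda>\pi^2/(4l^2)$ and $\tau>0$. There is a finite-dimensional law (15) with the following property. For every $L>0$, every $u(0),X(0)\in L^2$, and every input history that is bounded with values in $L^2$, the closed loop (1), (15) with $f=0$ has a unique solution, and*
$$
\|u(t)\|_{L^2}+\|X(t)\|_{L^2}\le\alpha e^{-\beta t}\Big(\|u(0)\|_{L^2}+\|X(0)\|_{L^2}+\sup_{-\tau\le r<0}\|U(r)\|_{L^2}\Big).
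$$
*The law and the constants $\alpha,\beta>0$ depend only on $\lambda$, $l$ and $\tau$.*

Let $M_j(\tau)$ be the infimum of the gain, taken uniformly in $L$ as in Section 2.1, over the class $\mathcal C_j$.

**Theorem 2.** *Let $\mu=\lambda-\pi^2/(4l^2)>0$. There are $c,C,\tau_0>0$, depending only on $\lambda$ and $l$, such that for $\tau\ge\tau_0$*
$$
\begin{aligned}
c\,e^{\mu\tau}&\le M_1(\tau)\le C\,e^{\mu\tau},\\
c\,e^{\mu\tau}/\tau&\le\ln M_2(\tau)\le C\,e^{\mu\tau}/\tau,\\
c\,e^{\mu\tau}/\sqrt\tau&\le\ln\ln M_3(\tau)\le C\,e^{\mu\tau}/\sqrt\tau.
\end{aligned}
$$

**Theorem 3.** *Let $\mu>0$ and $H=\sum_{m\in\mathcal I}1/m$. There are $c,C,\tau_0>0$, depending only on $\lambda$ and $l$, such that the following hold for $\tau\ge\tau_0$.*

*(a) If $R+H\ge CB_\tau$, then $\mathcal C(R,\mathcal I)$ contains a stabilizing controller.*

*(b) If $R+H\le cB_\tau$, then it contains none.*

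*(c) If $R\le cB_\tau$, then every stabilizing controller in $\mathcal C(R,\mathbb N)$ satisfies $\ln\ln(M+|\mathsf Q|)\ge cB_\tau$.*

In particular, $\mathcal C(R,\mathcal I)$ compensates arbitrarily large delays if and only if $H=\infty$. For $R=0$ and $\mathcal I=\{1,\dots,N\}$, the supremum $\tau_N$ of the compensable delays satisfies
$$
\mu\tau_N=\ln\ln N+\tfrac12\ln\ln\ln N+O(1)\qquad(N\to\infty).
$$

The upper bounds follow from Section 2. The lower bounds take three steps. We first bound the characteristic function from below in terms of $M$. We then recall what positivity of a transfer function implies for its impulse response on $(0,\tau)$. Finally, we build from the characteristic function a positive-real function whose impulse response on $(0,\tau)$ the controller cannot alter.

**Lemma 4.** *Let a controller in $\mathcal C_2$ have gain $M<\infty$. Then $\|(I-P)^{-1}\|\le M$ on $\mathbb C_+$. With $K=(I-P)^{-1}Q$ and $F=F[0,K]$,*
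$$
|F(s,k)|\ge cM^{-5}\quad\text{on }\mathbb C_+\times\mathbb R.\tag{17}
$$
*If the controller belongs to $\mathcal C_3$, then also $\|K\|\le M$.*

**Proof.** The transfer function from $d$ to $U$ is $(I-P-e^{-\tau s}QG)^{-1}$. As $k\to\infty$, we have $G\to0$, while $Q$ stays bounded and $P$ does not depend on $k$. This proves the first claim. In $\mathcal C_3$, the transfer function from $w$ to $U$ tends to $K$, which proves the last claim.

Let $T$ be the transfer function from $w$ to $u$, and put $\Delta=\det(I-e^{-\tau s}KG)$. The operator $T$ has rank at most two, and
$$I+T=(I-e^{-\tau s}GK)^{-1},\qquad \det(I+T)=1/\Delta.$$
The transfer function from $f$ to $u$ maps $\phi_m$ to $(I+T)\phi_m/(\sigma-\mu_m)$. These identities hold for large $\operatorname{Re}s$ and extend by analytic continuation. Hence $\|(I+T)\phi_m\|\le M|\sigma-\mu_m|$.

At most four singular values of $I+T$ differ from $1$, and none exceeds $2M$. Therefore
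$$|1/\Delta|\le(2M)^4\min\Big\{1,\ M\min_{m\le n}|\sigma-\mu_m|\Big\}.$$
Because the $\mu_m$ are distinct,
$$|\Pi(\sigma)|/|\sigma+1|^n\ge c\min\Big\{1,\ \min_{m\le n}|\sigma-\mu_m|\Big\}.$$
This proves (17) for $k>0$. Continuity and evenness give all real $k$. ∎

By (17), $F$ has a continuous logarithm $\Lambda(s,k)$ on $\mathbb C_+\times\mathbb R$ that tends to zero as $s\to+\infty$. It is analytic in $s$ and even in $k$. For large $\operatorname{Re}s$, Frullani's integral gives
$$
\Lambda(s,k)=-\int_0^\infty q(t)e^{-(s+k^2)t}dt+\ln\Delta,\qquad q(t)=\sum_{m\le n}\frac{e^{\mu_mt}-e^{-t}}t,\tag{18}
$$
with $\ln\Delta=O(e^{-\tau\operatorname{Re}s})$. The function $q$ is positive, and $q(t)\ge ce^{\mu t}/t$ for $t\ge1$.

**Lemma 5.** *Let $\Phi$ be analytic with $\operatorname{Re}\Phi\ge0$ in $\mathbb C_+$. Suppose that*
$$\Phi(s)=\kappa_0+\hat\kappa(s)+O(e^{-\tau\operatorname{Re}s})$$
*uniformly on some right half-plane, where $\kappa_0\in\mathbb R$ and $\kappa$ is a real function whose Laplace integral converges absolutely there. Then, for every real $v\in L^2(0,\tau)$,*
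$$
\kappa_0\|v\|^2+\int_0^\tau\!\!\int_0^t\kappa(t-r)v(r)v(t)\,dr\,dt\ge0.\tag{19}
$$
*If $\tau\ge3$ and $\kappa$ has constant sign, then*
$$
\inf_{[\tau-2,\tau]}|\kappa|\le2\kappa_0+2\int_0^1\max\{\kappa,0\}\,dt.\tag{20}
$$

**Proof.** The Herglotz representation gives $|\Phi(s)|=O((1+|s|^2)/\operatorname{Re}s)$. So $\Phi$ is the Laplace transform of a causal distribution $\tilde\kappa$. By the Paley–Wiener theorem, $\tilde\kappa=\kappa_0\delta+\kappa$ on $(-\infty,\tau)$.

For $v\in C_c^\infty(0,\tau)$ and $\epsilon>0$, Parseval's theorem gives
$$\int e^{-2\epsilon t}(\tilde\kappa*v)\,v\,dt=\frac1{2\pi}\int\operatorname{Re}\Phi(\epsilon+i\omega)\,|\hat v(\epsilon+i\omega)|^2d\omega\ge0.$$
Letting $\epsilon\to0$ and using density proves (19). For (20), take $v=1_{(0,1)}\pm1_{(\tau-1,\tau)}$, with the sign that makes the cross term nonpositive. ∎

The constant in the remainder of Lemma 5 may depend on the controller. It does not appear in the conclusion.

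**Proposition 1.** *Let $\tau\ge3$, and let a controller in $\mathcal C(R,\mathcal I)$ be stabilizing. Put $\bar M=M$ if $R=0$, and $\bar M=M(1+|\mathsf Q|)$ otherwise. There is $N_1$, depending only on $\lambda$ and $l$, such that for every integer $N\ge N_1$,*
$$
cB_\tau\le R+\sum_{m\in\mathcal I,\ m\le N}\frac1m+\frac{1+\ln\bar M}N.\tag{21}
$$
*If $\mathcal I$ is finite, then for every real $v\in L^2(0,\tau)$,*
$$
R\|v\|^2+\int_0^\tau\!\!\int_0^t\vartheta(t-r)v(r)v(t)\,dr\,dt\ge0,\qquad \vartheta(t)=\sum_{m\in\mathcal I}\frac{e^{\mu_mt}}{\sqrt{\pi t}}.\tag{22}
$$

**Proof.** Put $Y=\frac12|\mu_{N+1}|^{1/2}$. Choose $N_1>n$ so that $Y\ge2$ for $N\ge N_1$. We also have $Y\ge cN$. By Lemma 4, $K$ is entire and even in $k$, with $\|K(s,k)\|\le\bar Me^{R|\operatorname{Im}k|}$.

*Step 1: a bounded function in a strip.* Fix $s\in\mathbb C_+$. Let $\mathcal G$ be the list consisting of $\sqrt{s+1}$, repeated $n$ times, and of $g_m=\sqrt{s-\mu_m}$ for $m\in\mathcal I$ with $n<m\le N$. Define
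$$W(k)=F(s,k)\prod_{g\in\mathcal G}\frac{k-ig}{k+i\bar g}.$$
Then $|W|=|F|$ on the real axis.

The matrix $KG$ is a sum of rank-one matrices, so the Cauchy–Binet formula gives
$$\Delta=\sum_{J\subset\mathcal I,\ |J|\le2}\ \alpha_J\prod_{m\in J}\frac1{\sigma-\mu_m},\qquad |\alpha_J|\le\prod_{m\in J}|b_m|\,|K\phi_m|.$$
In the corresponding terms of $F$, each index $m\le n$ contributes either $1/(\sigma+1)$ or $1-(\mu_m+1)/(\sigma+1)$. Each index $m\in J$ with $m>n$ contributes $1/(k^2+g_m^2)$. For $0\le\operatorname{Im}k\le Y$,
$$
\left|\frac1{k^2+g^2}\,\frac{k-ig}{k+i\bar g}\right|\le\frac1{(\operatorname{Re}g)^2}\quad(g\in\mathcal G),\qquad
\frac1{|k^2+g_m^2|}\le\frac2{|\mu_m|}\quad(m>N).
$$
It follows that $W$ is analytic on this closed strip, and that
$$
|W|\le C\Big(1+\sum_m|K\phi_m|/m\Big)^2\le C\bar M^2e^{2RY}.\tag{23}
$$

*Step 2: the normal derivative at $k=0$.* The subharmonic function $\ln|W/W(0)|$ is majorized by its Poisson integral in the strip. The upper edge has harmonic measure $\epsilon/Y$ at the point $i\epsilon$. By (17) and (23),
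$$
\ln\left|\frac{W(i\epsilon)}{W(0)}\right|\le\frac1{2Y}\int_{\mathbb R}\frac{\sin(\pi\epsilon/Y)}{\cosh(\pi\xi/Y)-\cos(\pi\epsilon/Y)}\ln\left|\frac{F(s,\xi)}{F(s,0)}\right|d\xi+\epsilon\kappa_0,
$$
where $\kappa_0=2R+C(1+\ln\bar M)/Y$ does not depend on $s$.

Divide by $\epsilon$ and let $\epsilon\to0$. Since $F$ is even in $k$, the left side tends to $-2\sum_{g\in\mathcal G}\operatorname{Re}(1/g)$. The Poisson kernel divided by $\epsilon$ is dominated by its limit
$$\omega_Y(\xi)=\frac{\pi}{4Y^2\sinh^2(\pi\xi/2Y)}.$$
Moreover $\Lambda(s,\xi)-\Lambda(s,0)=O(\min\{1,\xi^2\})$, locally uniformly in $s$, because $F$ is even and tends to $1$ as $|\xi|\to\infty$. Consequently the function
$$
\Phi(s)=\kappa_0+2\sum_{g\in\mathcal G}\frac1g+\int_{\mathbb R}\big(\Lambda(s,\xi)-\Lambda(s,0)\big)\omega_Y(\xi)\,d\xi
$$
is analytic and has nonnegative real part in $\mathbb C_+$.

*Step 3: the impulse response before time $\tau$.* For large $\operatorname{Re}s$, the estimate $\ln\Delta=O(e^{-\tau\operatorname{Re}s})$ holds uniformly in $|\operatorname{Im}k|\le1$. Cauchy's estimates and evenness give
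$$\ln\Delta(s,\xi)-\ln\Delta(s,0)=O\big(\min\{1,\xi^2\}\,e^{-\tau\operatorname{Re}s}\big).$$
By (18), Lemma 5 therefore applies to $\Phi$ with the positive kernel
$$
\kappa(t)=\frac2{\sqrt{\pi t}}\Big(ne^{-t}+\sum_{m\in\mathcal I,\ n<m\le N}e^{\mu_mt}\Big)+q(t)j(t),\qquad j(t)=\int_{\mathbb R}(1-e^{-\xi^2t})\,\omega_Y(\xi)\,d\xi.
$$
The difference $1/(\pi\xi^2)-\omega_Y(\xi)$ is nonnegative and has integral $1/Y$. Hence
$$2\sqrt{t/\pi}-1/Y\le j(t)\le2\sqrt{t/\pi}.$$
In particular $j(t)\ge\sqrt t/2$ for $t\ge1$, so $\kappa\ge cB_\tau$ on $[\tau-2,\tau]$. On the other hand,
$$\int_0^1\kappa\,dt\le C+2\sum_{m\in\mathcal I,\ n<m\le N}|\mu_m|^{-1/2}\le C\sum_{m\in\mathcal I,\ m\le N}\frac1m.$$
Now (20) gives (21).

If $\mathcal I$ is finite, let $N\to\infty$. Then $\kappa_0\to2R$ and $\kappa\to2\vartheta$ in $L^1(0,\tau)$, so (19) gives (22). ∎

**Proof of Theorem 2.** *Upper bounds.* The first follows from (5) and the second from (11). For the third, take $\mathcal S=\{n+1,\dots,N\}$ with the least $N$ allowed by Lemma 3. Then $\ln N\le CB_\tau$, and (16) gives $\ln\ln M\le CB_\tau$.

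*Lower bound in $\mathcal C_1$.* The transfer function $T_{11}$ from $f_1$ to $a_1$ is bounded by $M$. For large $\operatorname{Re}s$ it equals $(s+k^2-\mu)^{-1}+O(e^{-\tau\operatorname{Re}s})$. Apply (20) to $\Phi=M-T_{11}$ and let $k\to0$. This gives $2M\ge e^{\mu(\tau-2)}$.

*Lower bound in $\mathcal C_2$.* By (17), the function $\Phi=\Lambda(s,0)+\ln(M^5/c)$ has nonnegative real part. By (18), its kernel is $\kappa=-q$. Thus (20) gives $cA_\tau\le C+10\ln M$.

*Lower bound in $\mathcal C_3$.* Take $N=N_1+\lceil\ln\bar M\rceil$ in (21). This gives
$$
cB_\tau\le R+C+\ln(1+\ln\bar M).\tag{24}
$$
In $\mathcal C_3$ we have $R=0$ and $\bar M=M$. For large $\tau$, the additive constants in the last two bounds can be absorbed. ∎

**Proof of Theorem 3.** In (a), either $R$ or $H$ is at least $CB_\tau/2$. In the first case use (11). In the second, apply Lemma 3 to a finite subset of $\mathcal I$. For (b), let $N\to\infty$ in (21) and decrease $c$. Part (c) follows from (24) and $\bar M\le(M+|\mathsf Q|)^2$. ∎

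**Proof of Theorem 1.** For $\tau\ge3$, Lemma 3 applies because the harmonic series diverges. By (10), it gives a law (15) whose characteristic function is bounded away from zero on $\mathbb C_+\times\mathbb R$.

For $\tau<3$, multiply the transfer function designed for delay $3$ by $e^{-(3-\tau)s}$. This leaves the characteristic function unchanged. Then approximate by polynomials in $1/(s+1)$, as at the end of Lemma 3.

Appendix B derives the exponential estimate from this lower bound on the characteristic function. ∎

**Remark 1.** The proof of Theorem 1 uses the operator $-\partial_x^2$ only through its spectral variable $k^2\ge0$. By the spectral theorem, the same law and constants work for any nonnegative self-adjoint operator acting in $x$. This covers cylinders $\Omega\times(-l,l)$ in any dimension with Dirichlet lateral walls. It also covers unknown bounded reaction coefficients $\lambda(x)\le\lambda$.

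**Remark 2.** Redesigning a controller of class $\mathcal C_3$ for each length does not give a better bound uniformly in $L$. Suppose that it has gain $M$ on one rectangle. The proof of Lemma 4 gives $\|K\|\le M$, and gives (17) for $k\in\frac\pi{2L}\mathbb N$. Differentiating the expansion of $\Delta$ gives $|\partial_kF|\le CM^2$ on the real axis. If $L\ge CM^7$, then (17) holds for all real $k$ with a smaller $c$, and the proof of Proposition 1 applies unchanged. In either case, $\ln\ln\max\{M,L\}\ge cB_\tau$ for large $\tau$. We do not claim a triple-exponential bound on $M$ alone when $L$ is fixed.

## 4. Numerical example

Take $l=1$ and $\lambda=7$, as in [6]. Then $n=1$ and $\mu\approx4.5326$. We evaluate (22) for $\mathcal I=\{1,\dots,N\}$ and $v=1_{(0,a)}-1_{(\tau-a,\tau)}$, with $a=1/4$.

By Young's inequality, each stable mode contributes at most $|\mu_m|^{-1/2}\|v\|^2$ to the double integral. The first mode contributes at most
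$$\frac{8a^{3/2}e^{\mu a}}{3\sqrt\pi}-\frac{e^{\mu\tau}}{\sqrt{\pi\tau}}\Big(\frac{1-e^{-\mu a}}\mu\Big)^2.$$
Dividing by $\|v\|^2=2a$, we find that every stabilizing controller in $\mathcal C(R,\mathcal I)$ satisfies
$$
R+\sum_{m=2}^N|\mu_m|^{-1/2}\ge0.0447\,\frac{e^{\mu\tau}}{\sqrt{\pi\tau}}-1.17.\tag{25}
$$
The derivation of (22) used only (19), not the restriction $\tau\ge3$. So (25) holds for all $\tau\ge1/2$.

For the delay $\tau=1$ used in [6], the right side exceeds $1.17$, while the sum for $N=5$ is below $1.16$. A controller without communication that works uniformly in $L$ cannot use only the first five modes, although just one is unstable.

For $\tau=2$, the right side exceeds $153$, and the sum is at most $\frac2\pi(1+\ln N)$. With $R=0$, this forces $N>10^{100}$. With $N\le1000$, it forces $R>147$ in a strip of width $2$. The predictor (5), which shares input histories, needs only the first mode.

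## 5. Conclusion

For the 2-D reaction-diffusion equation with a known boundary input delay, stabilization does not require communication between cross-sections. A usable gain at long delays does. Among symmetric LTI convolution controllers that work uniformly in the length, the optimal gain is a single, double or triple exponential of the delay, according to whether states and inputs, only states, or nothing is shared. The lower bounds hold for bilateral actuation, and one actuated side attains the same orders. This quantifies the role of the two nonlocal terms in the compensator of [6].

The best constants in Theorems 2 and 3 are not determined here, nor is the optimal gain on one fixed rectangle. The lower bounds do not cover controllers that are nonlinear, time-varying, or different on different cross-sections.

## Appendix A. Proof of Lemma 2

In the stated region, $\operatorname{Re}\sigma\ge-2/\tau$. For $p\in[-\mu,1]$, the point $z=\sigma+p$ therefore satisfies $\operatorname{Re}z>-\mu-1$. The function $\varrho$ is analytic in that half-plane, where $|\arg(z+\mu+1)^{2/3}|\le\pi/3$. Hence
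$$|\varrho(\sigma+p)|\le Ce^{-|\sigma|^{2/3}/2}.$$

If $|z|\ge\mu/4$, the integrand of $E$ has modulus at most $C(1+e^{-\tau p})$. If $|z|\le\mu/4$, the maximum principle bounds it by $Ce^{\mu\tau/4}$. Integrating in $p$ gives $|E|\le C_1A_\tau$.

Write $h=e^{-\tau k^2}\psi(\sigma)$, where $\psi=e^{\tau\sigma}[(\sigma+1)^ne^{-E}-\Pi]$. For $|\sigma|\le\mu+2$, we have $|\psi|\le e^{CA_\tau}$, since $\tau\le CA_\tau$.

For $|\sigma|\ge\mu+2$, we have $|\sigma+p|\ge1$, so the two terms in $E$ can be integrated separately. This yields
$$\psi=e^{\tau\sigma}\,\Pi(\sigma)\,(e^{\tilde E}-1),\qquad \tilde E=\sum_{m\le n}\int_{-\mu_m}^1\frac{e^{-\tau(\sigma+p)}\varrho(\sigma+p)}{\sigma+p}\,dp.$$
Here
$$|\tilde E|\le CA_\tau\exp\big(-\tau\operatorname{Re}\sigma-\tfrac12|\sigma|^{2/3}\big)\le CA_\tau.$$
Using $|e^{\tilde E}-1|\le|\tilde E|e^{|\tilde E|}$, we obtain in both cases
$$|\psi(\sigma)|\le\exp\big(CA_\tau-\tfrac13|\sigma|^{2/3}\big).$$
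Finally, $|\sigma|^{2/3}\ge|s|^{2/3}-|k|^{4/3}$ and $|e^{-\tau k^2}|\le e^{2-3|k|^2}$. These inequalities give (7). ∎

## Appendix B. The exponential estimate in Theorem 1

Constants in this appendix may depend on $\tau$ and on the law (15), but not on $L$. Let $D$ be the sum of the norms of the initial data in Theorem 1.

For bounded $r>0$, we have $(\sum_m|b_m|^2e^{2\mu_mr})^{1/2}=O(r^{-3/4})$, which is integrable at zero. Variation of constants therefore gives
$$
\|u(t)\|\le C\Big(\|u(t_0)\|+\sup_{t_0-\tau\le r<t-\tau}\|U(r)\|\Big),\qquad 0\le t_0<t\le t_0+\tau.\tag{26}
$$
The method of steps gives a unique solution, and $\|u\|+\|X\|\le CD$ on $[0,2\tau]$.

Choose a smooth function $\chi$ that vanishes for $t\le\tau$ and equals $1$ for $t\ge2\tau$. The pair $(\chi(t)u,\ \chi(t+\tau)U)$ solves (1), (2) with zero initial data, with $f=\chi'u$ and $w=0$, and with a residual $d$. For $t\ge2\tau$, this residual is a free response of the filter (15). Thus $\|f(t)\|+\|d(t)\|\le CDe^{-t/2}$.

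On the half-plane $\operatorname{Re}s\ge-\frac12\min\{1,|\mu_{n+1}|\}$, the characteristic function is analytic and Lipschitz in $s$, uniformly in real $k$. It therefore stays bounded away from zero on $\operatorname{Re}s\ge-\beta$ for some small $\beta\in(0,\frac12)$.

The proof of Lemma 1 applies on this larger half-plane. By Parseval's theorem,
$$\int_0^\infty e^{2\beta t}\|u(t)\|^2dt\le CD^2.$$
The filter equation and the Cauchy–Schwarz inequality then give $\|X(t)\|\le CDe^{-\beta t}$. Averaging (26) over $t_0\in[t-\tau,t)$ gives the same bound for $\|u(t)\|$. ∎
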